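# Exact Minimax Delay of Online Change-Point Detection in Linear Regression with Arbitrary and Feedback Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the quickest detection of an unknown $s$-sparse change in the $p$ coefficients of a linear model, when the average run length to false alarm must be at least $\gamma$. Geng, Zhang, Huie and Lai assume that the empirical covariance of the regressors converges uniformly, and their delay bound is $2s$ times the optimum for uncorrelated regressors. We drop this assumption and find the exact first-order minimax delay, measured by the Kullback–Leibler information received before the alarm. Let the regressors be bounded by $1$ and the coefficients by $M\in[1,\infty]$, and put $\Lambda=\log(M\sqrt\gamma)$. For $s\ge2$, the minimax delay is asymptotic to $\log\gamma+\log\binom ps+\min\{\log\Lambda,\log\gamma\}$ over deterministic designs, and to $\log\gamma+\log\binom ps+(s-1)\Lambda$ over designs that depend on past responses. Under a mild growth condition on $s$, both formulas hold as long as they are $o(\sqrt\gamma)$; beyond that point the delay has order $\sqrt\gamma$. One procedure, the pruned-scan algorithm, attains both formulas. Under the convergence assumption, the factor $2s$ can be replaced by $1$, even with $O(p)$ operations per observation.**

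***Index Terms*—Change-point detection; feedback; linear regression; minimax delay; sparsity.**

## I. Introduction

Regression models are used to monitor plants, networks and economic series, and a change in their coefficients should be reported soon after it happens. The observer seldom chooses the regressors. They may drift, become nearly collinear, or be produced by a controller that reacts to earlier outputs.

Geng, Zhang, Huie and Lai [1] consider an unknown $s$-sparse change among $p$ coefficients under Lorden's criterion [2]. Their regressors are deterministic, and the empirical covariance converges, uniformly in the starting time, to a positive definite matrix $\mathbf R$. Their parallel-sum algorithm costs $O(np)$ operations at time $n$. For diagonal $\mathbf R$, their main theorem bounds its delay by about $2s(\log\gamma+\log p)/\mu_{\mathbf a}$, where $\mu_{\mathbf a}$ is the information per observation.

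In this paper we determine the best possible bound of this kind with no convergence assumption. Since an information rate need not exist, we measure the delay by the information received between the change and the alarm. In the setting of [1], this is asymptotically $\mu_{\mathbf a}$ times Lorden's delay. We give matching upper and lower bounds, with exact constants, while $p$, $s$ and the range of the coefficients grow with $\gamma$.

The answer differs from the classical $\log\gamma$ even for fixed $p\ge s\ge2$. Over deterministic designs it is $\log\gamma$ for bounded coefficients and $2\log\gamma$ for unbounded ones. With feedback it is $\frac{s+1}2\log\gamma$ for bounded coefficients and of order $\sqrt\gamma$ for unbounded ones. Thus a multiple of $\log\gamma$ that grows with $s$ is unnecessary without feedback and unavoidable with it.

The closest earlier results establish the classical delay under stability conditions. Yao [3] treats the linear model with a convergent design; see also [4], [5]. Yakir, Krieger and Pollak [6] and Liang, Tartakovsky and Veeravalli [7] allow the information to grow nonlinearly, subject to regularity conditions on its growth. Adaptive cumulative sum (CUSUM) procedures attain the classical delay at low cost for stationary data [8]–[10], including generalized linear models [11]. Moen [12] obtains logarithmic update cost from a geometric grid of candidate change-points. To our knowledge, the minimax delay over all designs has not been determined before, with or without feedback.

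We use several ideas from other work. Moustakides [13] measures delay by Kullback–Leibler information for Itô processes with a known post-change model. The scale $\sqrt\gamma$ appears in the study of covert changes [14]. Adaptive regressors are known to cause logarithmic penalties in estimation [15]–[17], and scale-invariant self-normalized bounds hold only in dimension one [18]. Our pruning rule adapts smooth and spectral histograms [19], [20], and one false alarm bound uses the method of mixtures [21]. The lower bounds use a channel resolvability estimate in the style of Hayashi [22] and the feedback scheme of Schalkwijk and Kailath [23].

Section II sets up the problem. Section III contains the algorithms and theorems, Section IV evaluates the formulas in examples, and Section V concludes. The proofs are in the appendices.

## II. Model

After the known pre-change regression is subtracted, the observations are

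$$
y_n=\begin{cases}\epsilon_n,&n<t,\\ \mathbf a^T\mathbf x_n+\epsilon_n,&n\ge t,\end{cases}\tag{1}
$$

where the $\epsilon_n$ are i.i.d. $\mathcal N(0,1)$ and both $t$ and $\mathbf a$ are unknown. We write $P_t^{\mathbf a}$ for this law, $P_\infty$ for the law without a change, and $\mathcal F_n=\sigma(y_1,\dots,y_n)$.

We consider two classes of designs with $\mathbf x_n\in[-1,1]^p$. The *open-loop* class $\mathcal X_{\rm o}$ consists of all deterministic sequences. The *feedback* class $\mathcal X_{\rm f}\supset\mathcal X_{\rm o}$ consists of all sequences in which $\mathbf x_n$ is a measurable function of $y_1,\dots,y_{n-1}$. The change belongs to

$$
\mathcal A=\{\mathbf a:\|\mathbf a\|_0\le s,\ \|\mathbf a\|_\infty\le M\},\qquad 1\le s\le p,\quad 1\le M\le\infty.\tag{2}
$$

For a stopping time $\tau\ge1$, the average run length to false alarm is $\mathrm{ARL2FA}(\tau)=\mathbb E_\infty[\tau]$, and Lorden's delay is

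$$
\mathrm{WADD}(\tau;\mathbf a)=\sup_{t\ge1}\operatorname{esssup}\mathbb E_t^{\mathbf a}[(\tau-t+1)^+\mid\mathcal F_{t-1}].
$$

Let $I_{\mathbf a}(m,n)=\frac12\sum_{k=m}^n(\mathbf a^T\mathbf x_k)^2$, with empty sums equal to zero. The *worst case information delay* is

$$
\mathrm{WID}(\tau;\mathbf a)=\sup_{t\ge1}\operatorname{esssup}\mathbb E_t^{\mathbf a}[I_{\mathbf a}(t,\tau-1)\mid\mathcal F_{t-1}].\tag{3}
$$

The observation that triggers the alarm is excluded, since it alone may carry a very large amount of information.

A bound on WID gives a bound on WADD whenever the design excites the direction $\mathbf a$. Suppose that, for some $\mu>0$ and $C\ge0$,

$$
I_{\mathbf a}(m,n)\ge\mu(n-m+1)-C\quad\text{for all }m\le n.\tag{4}
$$

Then

$$
\mathrm{WADD}(\tau;\mathbf a)\le1+\frac{\mathrm{WID}(\tau;\mathbf a)+C}{\mu}.\tag{5}
$$

The assumption of [1] is that the design is deterministic and

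$$
\frac1m\sum_{n=k+1}^{k+m}\mathbf x_n\mathbf x_n^T\to\mathbf R\succ0\quad\text{uniformly in }k.\tag{6}
$$

Such a design is bounded, so it lies in $\mathcal X_{\rm o}$ after rescaling. It satisfies (4) for every $\mu<\mu_{\mathbf a}:=\frac12\mathbf a^T\mathbf R\mathbf a$, and the analogous upper bound for every $\mu>\mu_{\mathbf a}$. Hence $\mathrm{WID}\sim\mu_{\mathbf a}\mathrm{WADD}$ as the delay grows.

We study the minimax delays

$$
\mathcal D_\star=\sup_{\text{design}\in\mathcal X_\star}\ \inf_{\tau:\,\mathrm{ARL2FA}(\tau)\ge\gamma}\ \sup_{\mathbf a\in\mathcal A}\mathrm{WID}(\tau;\mathbf a),\qquad\star\in\{\mathrm o,\mathrm f\}.\tag{7}
$$

Our lower bounds therefore apply to an observer who knows the design rule in advance. Our algorithms use only the pairs $(\mathbf x_n,y_n)$ seen so far. Throughout,

$$
L=\log\gamma,\qquad H=\log\binom ps,\qquad\Lambda=\log(M\sqrt\gamma).
$$

Limits are taken as $\gamma\to\infty$, and $p,s,M$ may depend on $\gamma$.

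Section III-C also treats the Bayesian formulation of [1]. There $P(t=0)=\pi_0$ and $P(t=m)=(1-\pi_0)\rho(1-\rho)^{m-1}$ for $m\ge1$. The criteria are $\mathrm{ADD}=\mathbb E[\tau-t\mid\tau\ge t]$ and $\mathrm{PFA}=P(\tau<t)\le\alpha$.

## III. The Pruned-Scan Algorithm

### A. Limitations of Existing Methods

Under (6), Theorem III.1 of [1] gives, for fixed $p$ and $s$,

$$
\mathrm{WADD}\le\frac{4s(\log\gamma+\log p)}{\sum_ia_i^2r_{i,i}+2\sum_{i\ne j}a_ia_jr_{i,j}}(1+o(1)),\tag{8}
$$

where $r_{i,j}$ are the entries of $\mathbf R$. The underlying statistic ignores correlations between regressors, and the denominator of (8) need not be positive when $\mathbf R$ is not diagonal.

The generalized likelihood ratio accounts for correlations but scans every past time. Windows and geometric grids select candidate change-points by their age. For an arbitrary design, however, age says nothing about the information received. We select candidates by their Gram matrices instead.

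### B. Pruned-Scan Algorithm and the Minimax Delay

Fix $S\subset\{1,\dots,p\}$ with $|S|=s$, and let $\mathbf x_{S,k}$ be the restriction of $\mathbf x_k$ to $S$. Suppressing $S$ where possible, define

$$
\mathbf b_{m,n}=\sum_{k=m}^n\mathbf x_{S,k}y_k,\qquad\mathbf V_{m,n}=\sum_{k=m}^n\mathbf x_{S,k}\mathbf x_{S,k}^T,\qquad\tilde{\mathbf V}_{m,n}=\mathbf V_{m,n}+\frac{\mathbf I}{sM^2}.
$$

For $\mathbf a$ supported on $S$, the log-likelihood ratio is $Z_{m,n}(\mathbf a)=\mathbf a^T\mathbf b_{m,n}-\frac12\mathbf a^T\mathbf V_{m,n}\mathbf a$. We use the statistic

$$
G^S_{m,n}=\frac12\mathbf b_{m,n}^T\tilde{\mathbf V}_{m,n}^{-1}\mathbf b_{m,n}=\max_{\mathbf a\in\mathbb R^S}\Big\{Z_{m,n}(\mathbf a)-\frac{\|\mathbf a\|_2^2}{2sM^2}\Big\}.\tag{9}
$$

For each $S$ the observer keeps an increasing list of candidate change-points. Fix $\eta\in(0,1/4]$. At time $n$, append $n$ to the list. Then, as long as there are three consecutive entries $m^-<m<m^+$ with

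$$
\log\det\tilde{\mathbf V}_{m^-,n}-\log\det\tilde{\mathbf V}_{m^+,n}\le\eta,\tag{10}
$$

delete the middle entry of the first such triple. Call the resulting list $\mathcal L_n^S$. The alarm time is

$$
\tau_h=\inf\Big\{n\ge1:\max_{|S|=s}\ \max_{m\in\mathcal L_n^S}G^S_{m,n}\ge h\Big\}.\tag{11}
$$

When $M=\infty$, the inverse in (9) is the pseudo-inverse and no entry is deleted.

The first theorem is non-asymptotic.

**Theorem III.1.** *For every design in $\mathcal X_{\rm f}$, every $\mathbf a\in\mathcal A$ and every $h>0$,*

$$
\mathrm{WID}(\tau_h;\mathbf a)\le\frac{h+2+1/\eta}{1-3\eta}.\tag{12}
$$

*Let $\gamma\ge1$ and $N=\lceil2\gamma\rceil$. Then $\mathrm{ARL2FA}(\tau_h)\ge\gamma$ in each of the following cases.*

*(a) The design is in $\mathcal X_{\rm o}$, and $h\ge x+\sqrt{sx}+s/2$, where*

$$
x=H+\log(2NJ),\qquad J=\min\{N,\ 2+2\eta^{-1}s\log(1+sNM^2)\}.
$$

*(b) The design is in $\mathcal X_{\rm f}$, $M<\infty$, $h\ge1$, and, with $\Gamma=2hs^2NM^2$,*

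$$
h\ge\tfrac12+H+\log\big(2N(2+\log\Gamma)\big)+\tfrac12\log(1+8h)+\tfrac{s-1}2\log(1+\Gamma).
$$

*(c) The design is in $\mathcal X_{\rm f}$, $s=1$, $h\ge4$, and $e^h\ge60Nph^{5/2}$.*

*Proof:* See Appendix A. ∎

Our main result shows that these bounds are sharp. For $s\ge2$ put

$$
\Delta_{\rm o}=L+H+\min\{\log\Lambda,L\},\qquad\Delta_{\rm f}=L+H+(s-1)\Lambda,\tag{13}
$$

and for $s=1$ put $\Delta_{\rm o}=\Delta_{\rm f}=L+\log p$.

**Theorem III.2.** *Suppose that*

$$
s=o(\log\gamma)\quad\text{or}\quad\log s=o(\log p).\tag{14}
$$

*Let $\star\in\{\mathrm o,\mathrm f\}$. If $\Delta_\star=o(\sqrt\gamma)$, then*

$$
\mathcal D_\star=(1+o(1))\,\Delta_\star,\tag{15}
$$

*and this value is attained, uniformly over $\mathcal X_\star$, by the pruned-scan algorithm with $\eta=1/\log L$ and a threshold $h=(1+o(1))\Delta_\star$. Without any restriction on $\Delta_\star$,*

$$
\mathcal D_\star\asymp\min\{\Delta_\star,\sqrt\gamma\}.\tag{16}
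$$

*Proof:* See Appendix B. ∎

**Remark III.3.** 1) Fix $p$, $s$, $\mathbf a\neq\mathbf 0$ and a design satisfying (6), and take $M=\gamma$. Then $\Delta_{\rm o}\sim L$, and (5) gives $\mathrm{WADD}\le(1+o(1))L/\mu_{\mathbf a}$ for every $\mathbf R$. This equals the lower bound of [3] and removes the factor $2s$ from (8).

2) For open-loop designs with $\log\Lambda=o(L)$, and under (14), the expression $2s(\log\gamma+\log p)$ is replaced by $\log\gamma+\log\binom ps$. The bound is uniform over designs and needs no eigenvalue or incoherence condition.

3) The model of [1] bounds the nonzero coefficients away from zero. Our upper bounds do not need this. Our lower bounds use only nonzero coefficients of size at least $1/2$, so Theorem III.2 is unchanged if that restriction is added to (2).

### C. A Linear-Time Algorithm for Exciting Designs

The rule (11) enumerates supports. Under (4), this can be avoided by placing an online predictor in the CUSUM recursion, as in [8]–[10]. We use the $p$-norm predictor of Gentile [24], with a projection and no restarts.

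Let $\nu=2\log(3p)$ and $\Phi(\mathbf z)=\frac12\|\mathbf z\|_\nu^2$. Fix $B>0$, $\zeta\in(0,1]$ and $d\ge0$, and let $\Pi(\mathbf z)=\mathbf z/\max\{1,\|\mathbf z\|_\nu/B\}$. Starting from $\mathbf z_1=\mathbf 0$ and $U_0=0$, compute

$$
\begin{aligned}
\hat y_n&=\nabla\Phi(\mathbf z_n)^T\mathbf x_n,&\mathbf z_{n+1}&=\Pi\Big(\mathbf z_n+\frac{\zeta}{e\nu}(y_n-\hat y_n)\mathbf x_n\Big),\\
\xi_n&=\hat y_ny_n-\tfrac12\hat y_n^2+d,&U_n&=U_{n-1}^++\xi_n.
\end{aligned}\tag{17}
$$

Let $\tau'_h=\inf\{n\ge1:U_n\ge h\}$, where $h>0$. This needs $O(p)$ memory and $O(p)$ operations per observation.

**Proposition III.4.** *Let the design be in $\mathcal X_{\rm f}$. If $d=0$ and $h=\log\gamma$, then $\mathrm{ARL2FA}(\tau'_h)\ge\gamma$. If $d=|\log(1-\rho)|$ and $h=|\log(\rho\alpha)|$, then $\mathrm{PFA}(\tau_h')\le\alpha$. If $\|\mathbf a\|_1\le B$ and (4) holds with $\mu+d>\zeta/2$, then*

$$
\mathrm{ADD}(\tau'_h;\mathbf a)\le\mathrm{WADD}(\tau'_h;\mathbf a)\le\frac{h+C+d+1+9\nu B^2/\zeta}{\mu+d-\zeta/2}.\tag{18}
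$$

*Proof:* See Appendix C. ∎

**Remark III.5.** 1) Under (6) with fixed $p$ and $\mathbf a\ne\mathbf 0$, take $B=1/\zeta=h^{1/4}$. To first order, the two delays are at most $L/\mu_{\mathbf a}$ and $|\log\alpha|/(\mu_{\mathbf a}+|\log(1-\rho)|)$. These are the optimal values for known $\mathbf a$ [3], [25].

2) Let $p$ grow, with $\|\mathbf a\|_2\le A$, fixed $A$ and $\mu$, and $C=o(L)$. If $s\nu=o(L)$, the choice $B=A\sqrt s$ and $\zeta=\sqrt{s\nu/L}$ still gives $\mathrm{WADD}\le(1+o(1))L/\mu$.

### D. Implementation and Discussion

For finite $M$, each list entry stores $\mathbf b_{m,n}$, $\tilde{\mathbf V}_{m,n}^{-1}$ and the log-determinant. Rank-one formulas update these in $O(s^2)$ operations. A single pass completes the pruning, because a deletion only increases the neighboring differences in (10). By Lemma A.1 below, the cost at time $n$ is

$$
O\Big(\binom ps\,s^3\eta^{-1}\log(1+snM^2)\Big).
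$$

For fixed $p$, with $M$ and $n$ polynomial in $\gamma$, this is $O(\log\gamma\log\log\gamma)$. The algorithm analyzed in [1] has cost linear in $n$, as does ours when $M=\infty$.

For open-loop designs with $s\ge2$ and $p=o(L)$, one may run (11) with $s$ replaced by $p$. There is then only one support, and $\Delta_{\rm o}$ is unchanged to first order. In general the cost is exponential in $s$, and we do not claim that (15) is attainable in polynomial time.

## IV. Examples

The values in this section are evaluated from Theorem III.2, not simulated. Table I takes $p$ and $s$ fixed.

**TABLE I. First-order minimax information delay in fixed dimension**

| Change | Open loop | Feedback |
|---|---|---|
| $s=1$, any $M$ | $L$ | $L$ |
| $s\ge2$, fixed $M<\infty$ | $L$ | $(s+1)L/2$ |
| $s\ge2$, $M=\exp(\gamma^\theta)$, $0<\theta<1/2$ | $(1+\theta)L$ | $(s-1)\gamma^\theta$ |
| $s\ge2$, $M=\infty$ | $2L$ | order $\sqrt\gamma$ |

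The extra terms have different causes. Without feedback, a large range of coefficients allows the signal to consist of two bursts at separately unknown times. With feedback, the design can learn $s-1$ of the coefficients and use the remaining one to cancel its estimates. The observer then sees only amplified estimation errors, which resemble a very small increase in the noise variance.

As a high-dimensional example, let $p\asymp\gamma$ and $\log s=o(\log p)$, with $M$ fixed. The expression $2s(\log\gamma+\log p)$ is asymptotic to $4sL$. The minimax delay is asymptotic to $(s+1)L$ in open loop and to $(3s+1)L/2$ with feedback.

## V. Conclusion

We have found the first-order minimax delay for a sparse change in linear regression over all deterministic designs and over all feedback designs, together with a procedure that attains it. Three questions remain open: the exact constant in the $\sqrt\gamma$ regime, the exact delay when (14) fails, and the best delay achievable in polynomial time for arbitrary high-dimensional designs.

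## Appendix A: Proof of Theorem III.1

We use three lemmas.

**Lemma A.1 (Pruning).** *Let $M<\infty$. Then $|\mathcal L_n^S|\le2+2\eta^{-1}s\log(1+snM^2)$. Moreover, for every $t\le n$ there is $m\in\mathcal L_n^S\cap[t,n]$ such that $\mathbf V_{t,m-1}\preceq\eta\tilde{\mathbf V}_{t,n}$.*

**Lemma A.2 (Detection delay).** *Inequality (12) holds.*

**Lemma A.3 (False alarm).** *In each of the cases (a)–(c), $P_\infty(\tau_h\le N)\le1/2$.*

Lemma A.3 gives $\mathbb E_\infty[\tau_h]\ge N/2\ge\gamma$. Together with Lemma A.2, this proves the theorem.

### A. Proof of Lemma A.1

Since $\operatorname{tr}\mathbf V_{m,n}\le sn$, the number $\log\det(sM^2\tilde{\mathbf V}_{m,n})$ lies in $[0,s\log(1+snM^2)]$. It is nonincreasing in $m$. After pruning, it drops by more than $\eta$ over every two steps of the list. This gives the size bound.

We claim that any consecutive entries $m^-<m^+$ satisfy either $m^+=m^-+1$ or

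$$
\tilde{\mathbf V}_{m^-,n}\preceq e^\eta\tilde{\mathbf V}_{m^+,n}.\tag{19}
$$

The last entry is never deleted, so appending $n$ creates the adjacent pair $(n-1,n)$. When a deletion creates a pair, the eigenvalues of $\tilde{\mathbf V}_{m^+,n}^{-1}\tilde{\mathbf V}_{m^-,n}$ are at least $1$ and have product at most $e^\eta$. This gives (19). Adding the same positive semidefinite matrix to both Gram matrices preserves (19), so the claim follows.

Let $m$ be the smallest entry with $m\ge t$. If $m=t$, there is nothing to prove. Otherwise its predecessor is smaller than $t$, and (19) yields $\tilde{\mathbf V}_{t,n}\preceq e^\eta\tilde{\mathbf V}_{m,n}$. Hence

$$
\mathbf V_{t,m-1}=\tilde{\mathbf V}_{t,n}-\tilde{\mathbf V}_{m,n}\preceq(1-e^{-\eta})\tilde{\mathbf V}_{t,n}\preceq\eta\tilde{\mathbf V}_{t,n}.\qquad∎
$$

### B. Proof of Lemma A.2

Fix $t$, $\mathbf a\in\mathcal A$ and a set $S$ containing the support of $\mathbf a$. Put $I_n=I_{\mathbf a}(t,n)$ and $X_n=\sum_{k=t}^n\mathbf a^T\mathbf x_k\epsilon_k$. For real $\lambda$, the process $\exp(\lambda X_n-\lambda^2I_n)$, $n\ge t-1$, is a $P_t^{\mathbf a}$-martingale starting at $1$. Let

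$$
W_\lambda=\sup_{n\ge t-1}(\lambda X_n-\lambda^2I_n).\tag{20}
$$

Ville's maximal inequality gives $P_t^{\mathbf a}(W_\lambda>w\mid\mathcal F_{t-1})\le e^{-w}$, so $\mathbb E_t^{\mathbf a}[W_\lambda\mid\mathcal F_{t-1}]\le1$.

Let $t\le n<\tau_h$. Take $m$ from Lemma A.1, or $m=t$ if $M=\infty$. Since $\|\mathbf a\|_2^2\le sM^2$, we have $I_{m-1}\le\eta(I_n+\frac12)$. By (20), $X_{m-1}\le I_{m-1}+W_1$ and $X_n\ge-\eta I_n-W_{-\eta}/\eta$. Therefore (9) gives

$$
\begin{aligned}
h+\tfrac12>Z_{m,n}(\mathbf a)&=I_n-I_{m-1}+X_n-X_{m-1}\\
&\ge(1-3\eta)I_n-\eta-W_1-W_{-\eta}/\eta.
\end{aligned}
$$

This holds pathwise for all $t\le n<\tau_h$. Taking the supremum over these $n$, and then the conditional expectation, proves (12). ∎

### C. Proof of Lemma A.3

All probabilities in this proof are under $P_\infty$.

*Case (a).* The lists are deterministic. By Lemma A.1, at most $Ne^HJ$ statistics are examined up to time $N$. Each $2G^S_{m,n}$ is bounded by $2\max_{\mathbf a}Z_{m,n}(\mathbf a)$, which is a chi-square variable with at most $s$ degrees of freedom. By [26, Lemma 1],

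$$
P(\chi_s^2\ge s+2\sqrt{sx}+2x)\le e^{-x}.
$$

The union bound gives $P_\infty(\tau_h\le N)\le Ne^HJe^{-x}=1/2$.

*Case (b).* Let $r_j^2=4^{-j}\cdot2hsM^2$ for $0\le j\le j^*:=\lceil\log_4\Gamma\rceil$. There are at most $2+\log\Gamma$ such radii. Averaging $e^{Z_{m,n}(\mathbf a)}$ over $\mathbf a\sim\mathcal N(\mathbf 0,r_j^2\mathbf I)$ on $\mathbb R^S$ gives

$$
Y^{S,j}_{m,n}=\det(\mathbf I+r_j^2\mathbf V_{m,n})^{-1/2}\exp\max_{\mathbf a}\Big\{Z_{m,n}(\mathbf a)-\frac{\|\mathbf a\|_2^2}{2r_j^2}\Big\},\tag{21}
$$

which is a mean-one martingale in $n$. Put $x=H+\log(2N(2+\log\Gamma))$. By Ville's inequality and the union bound, with probability at least $1/2$ we have $Y^{S,j}_{m,n}<e^x$ for all $S$, $j$ and $m\le n\le N$.

On this event, suppose that $G:=G^S_{m,n}\ge h$ for some $m\le n\le N$. Set $\mathbf a=\sqrt{h/G}\,\tilde{\mathbf V}_{m,n}^{-1}\mathbf b_{m,n}$. Then $\mathbf a^T\tilde{\mathbf V}_{m,n}\mathbf a=2h$ and $\mathbf a^T\mathbf b_{m,n}=2\sqrt{hG}$. Consequently

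$$
Z_{m,n}(\mathbf a)\ge h,\qquad\mathbf a^T\mathbf V_{m,n}\mathbf a\le2h,\qquad\|\mathbf a\|_2\le r_0.
$$

Let $j\le j^*$ be the largest index with $\|\mathbf a\|_2\le r_j$. All eigenvalues of $r_j^2\mathbf V_{m,n}$ are at most $r_j^2sN=4^{-j}\Gamma$. The smallest is also at most $8h$. Indeed, if $j<j^*$ this follows from $\|\mathbf a\|_2>r_j/2$, and if $j=j^*$ it follows from $4^{-j}\Gamma\le1$. Now (21) gives

$$
Z_{m,n}(\mathbf a)<\tfrac12+x+\tfrac12\log(1+8h)+\tfrac{s-1}2\log(1+\Gamma)\le h,
$$

a contradiction.

*Case (c).* Fix one coordinate, and write $x_k$, $b_{m,n}$, $V_{m,n}$ for the corresponding scalars. Let $\sigma$ be the first $n$ such that $V_{m,n}>0$ and $b_{m,n}^2\ge2hV_{m,n}$ for some $m\le n$. This coordinate cannot raise an alarm before $\sigma$. Define

$$
R_n=\sum_{k=1}^n\int_{\mathbb R}a^2x_k^2\,\mathbf 1\{a^2x_k^2\le2h\}\,e^{Z_{k,n}(a)}\frac{da}{|a|}.
$$

The weight attached to $k$ is $\mathcal F_{k-1}$-measurable. Its integral equals $2h$ if $x_k\ne0$, and $0$ otherwise. Thus $R_n$ is a nonnegative submartingale with $\mathbb E_\infty[R_N]\le2hN$.

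On $\{\sigma=n\}$, take $m$ as in the definition of $\sigma$, and consider

$$
a=\lambda\operatorname{sign}(b_{m,n})\sqrt{2h/V_{m,n}},\qquad1-h^{-1/2}\le\lambda\le1.
$$

Then $Z_{m,n}(a)\ge2h\lambda-h\lambda^2\ge h-1$ and $h/2\le a^2V_{m,n}\le2h$. Let $m'\in[m,n]$ be the first index with $a^2V_{m,m'}>1/(2h)$. For $m\le k\le m'$ we have $k-1<\sigma$, so

$$
Z_{m,k-1}(a)\le|a|\sqrt{2hV_{m,k-1}}\le1.
$$

Hence $Z_{k,n}(a)\ge h-2$ for these $k$, and their weights $a^2x_k^2$ sum to more than $1/(2h)$. Integrating over $\lambda$ gives $R_n\ge e^{h-2}/(2h^{3/2})$. Doob's inequality yields $P_\infty(\sigma\le N)\le4e^2Nh^{5/2}e^{-h}$. Since $8e^2<60$, a union bound over the $p$ coordinates completes the proof. ∎

## Appendix B: Proof of Theorem III.2

Condition (14), together with $H\ge s\log(p/s)$ and $\Delta_{\rm f}\ge H+sL/2$, implies

$$
s=o(L+H),\qquad s\log(2s)=o(\Delta_{\rm f}).\tag{22}
$$

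We need the following results.

**Lemma B.1 (Open loop).** *If (14) holds and $\Delta_{\rm o}=o(\sqrt\gamma)$, then $\mathcal D_{\rm o}\ge(1-o(1))\Delta_{\rm o}$.*

**Lemma B.2 (Feedback).** *If (14) holds and $\Delta_{\rm f}=o(\sqrt\gamma)$, then $\mathcal D_{\rm f}\ge(1-o(1))\Delta_{\rm f}$.*

**Lemma B.3 (Universal bound).** *For all $p,s,M$, we have $\mathcal D_{\rm o}\le\mathcal D_{\rm f}\le7\sqrt N+4$.*

We first deduce the theorem. Take $\eta=1/\log L$ and $h=(1+c)\Delta_\star$ for a fixed $c>0$, assuming $\Delta_\star<\infty$. The relevant condition of Theorem III.1 holds for large $\gamma$:

- For $s=1$, condition (c) is immediate.
- For $s\ge2$ in open loop, $\log J\le\min\{\log\Lambda,L\}+O(\log s+\log\log L)$. By (22), the right side of (a) is at most $(1+o(1))\Delta_{\rm o}$.
- For $s\ge2$ with feedback, the right side of (b) is $\Delta_{\rm f}+O(s\log(s\Delta_{\rm f}))$. The error is $O(s\log s+s\log(\Delta_{\rm f}/s))=o(\Delta_{\rm f})$ by (22).

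Letting $c\to0$ slowly and using (12) gives $\mathcal D_\star\le(1+o(1))\Delta_\star$. Lemmas B.1–B.3 now give (15) and the upper bound in (16).

For the lower bound in (16), it remains to exclude a subsequence on which $\Delta_\star/\sqrt\gamma$ is bounded away from zero and $\mathcal D_\star=o(\sqrt\gamma)$. On such a subsequence, put $D=(\sqrt\gamma\max\{\mathcal D_\star,L\})^{1/2}$. Then $L\le D=o(\sqrt\gamma)$ and $\mathcal D_\star=o(D)$.

Decrease $M$ continuously to $1$, then $s$ in unit steps to $1$, and then $p$ in unit steps to $1$. None of these changes increases $\mathcal D_\star$, and the final value of $\Delta_\star$ is $L$. Each unit step reduces $\Delta_\star$ by at most a factor of two, because $\binom ps\le\binom p{s-1}^2$ for $2\le s\le p$. Some point on this path therefore has $D/2\le\Delta_\star\le D$. The reduced parameters satisfy (14) along a further subsequence. Applying (15) to them contradicts $\mathcal D_\star=o(D)$. This proves the theorem.

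### A. Two Auxiliary Lemmas

Fix $\kappa\in(0,1/10)$. For a law $Q$ with density $R$ relative to the standard Gaussian law, let

$$
\mathsf D(Q)=\kappa^{-1}\log\mathbb E_\infty[R^{1+\kappa}]=\kappa^{-1}\log\mathbb E_Q[R^\kappa].
$$

This is the Rényi divergence of order $1+\kappa$. It is additive over products, and $e^{\kappa\mathsf D(Q)}$ is convex in $Q$.

Call a design *$N_0$-periodic* if it applies the same rule in each successive epoch of $N_0$ slots, using only observations from that epoch.

**Lemma B.4.** *Consider an $N_0$-periodic design with $\ell:=\log(\gamma/N_0)>0$. Suppose that random indices $t\le T\le N_0$, a random $\mathbf a\in\mathcal A$, and random vectors $\mathbf y,\tilde{\mathbf y}\in\mathbb R^{N_0}$ are defined on one probability space so that:*

1. *given $(t,\mathbf a)$, the vector $\mathbf y$ has the law of the first epoch under $P_t^{\mathbf a}$;*
2. *$\tilde{\mathbf y}$ has law $Q$;*
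3. *with probability at least $1-\beta$, we have $y_n=\tilde y_n$ for all $n\le T$, and $I_{\mathbf a}(t,T)\ge D$.*

*Then every $\tau$ with $\mathrm{ARL2FA}(\tau)\ge\gamma$ satisfies*

$$
\sup_{\mathbf a\in\mathcal A}\mathrm{WID}(\tau;\mathbf a)\ge D\Big(1-\beta-e^{-\kappa(\ell-\mathsf D(Q))/(1+\kappa)}\Big).
$$

*Proof:* We begin with an argument from [4]. There is $k\ge0$ with $P_\infty(\tau>kN_0)>0$ and

$$
P_\infty(\tau\le(k+1)N_0\mid\tau>kN_0)\le e^{-\ell}.
$$

Otherwise $\mathbb E_\infty[\tau]\le N_0\sum_{k\ge0}P_\infty(\tau>kN_0)<N_0e^\ell=\gamma$.

Draw a history $\omega$ of length $kN_0$ from $P_\infty(\cdot\mid\tau>kN_0)$, independently of the variables in the statement. By Hölder's inequality, the probability that $\tau$ stops on the data $(\omega,\tilde{\mathbf y})$ is at most $e^{\kappa\mathsf D(Q)/(1+\kappa)}e^{-\kappa\ell/(1+\kappa)}$. If it does not stop and the event in 3) occurs, then $\tau>kN_0+T$ on the data $(\omega,\mathbf y)$. Information at least $D$ is then received before the alarm.

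Given $(t,\mathbf a)$, the data $(\omega,\mathbf y)$ have law $P^{\mathbf a}_{kN_0+t}(\cdot\mid\tau>kN_0)$. The conditioning event belongs to $\mathcal F_{kN_0+t-1}$. Hence the expected information before the alarm is at most $\mathrm{WID}(\tau;\mathbf a)$. Averaging over $(t,\mathbf a)$ proves the claim. ∎

**Lemma B.5.** *Let $K,q,n\ge1$ be integers, $u\ge0$ and $\delta=\sqrt{2u/n}$. There are $\mathbf w_1,\dots,\mathbf w_q\in\{-1,1\}^n$ with the following property. Divide $\mathbb R^{Kn}$ into $K$ blocks of length $n$. For $\lambda\in[0,1]$, let $Q$ be the law of standard Gaussian noise plus the signal $\lambda\delta\mathbf w_j$ in block $i$, where $(i,j)$ is uniform. Then*

$$
\mathsf D(Q)\le\frac{2u^2}n+\frac1\kappa\log\Big(1+e^{\kappa[(1+\kappa)u-\log(Kq)]}\Big).\tag{23}
$$

*Proof:* Two independent uniform sign vectors satisfy $\mathbb E\,e^{\delta^2\mathbf w^T\mathbf w'}=(\cosh\delta^2)^n\le e^{2u^2/n}$. We may therefore fix vectors with

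$$
q^{-2}\sum_{j\ne j'}e^{\delta^2\mathbf w_j^T\mathbf w_{j'}}\le e^{2u^2/n}.
$$

Enumerate the signals as $\mathbf v_1,\dots,\mathbf v_{Kq}$. Signals in different blocks are orthogonal, so

$$
(Kq)^{-2}\sum_{k\ne l}e^{\mathbf v_k^T\mathbf v_l}\le e^{2u^2/n}\tag{24}
$$

for $\lambda=1$. Jensen's inequality extends (24) to $\lambda\le1$.

The density of $Q$ is $R=(Kq)^{-1}\sum_le^{\mathbf v_l^T\mathbf y-\|\mathbf v_l\|^2/2}$. When the true signal is $\mathbf v_k$, write $R=R'+R''$, where $R'$ is the term $l=k$. Then $\mathbb E[(R')^\kappa]\le(Kq)^{-\kappa}e^{\kappa(1+\kappa)u}$. The average of $\mathbb E[R'']$ over $k$ is the left side of (24). Since $R^\kappa\le(R')^\kappa+(R'')^\kappa$, Jensen's inequality gives

$$
\mathbb E_Q[R^\kappa]\le e^{\kappa[(1+\kappa)u-\log(Kq)]}+e^{2\kappa u^2/n},
$$

which implies (23). ∎

In both constructions below, $q=\lfloor p/s\rfloor$, and $\mathcal G_1,\dots,\mathcal G_s$ are disjoint groups of $q$ coordinates. The vector $\mathbf a$ has exactly one nonzero entry in each group, at independent uniform positions $j_1,\dots,j_s$. Unspecified entries of the design are zero. We have

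$$
H-2s\le s\log q\le H.\tag{25}
$$

It suffices to prove each lower bound along a subsequence of an arbitrary subsequence, and we pass to subsequences without further comment.

### B. Proof of Lemma B.1

We may assume one of two cases:

- **Case I:** $s=o(L)$ and $\Delta_{\rm o}\le L^2$.
- **Case II:** $\log s=o(\log p)$ and $H/L\to\infty$.

Indeed, if $s=o(L)$ and $\Delta_{\rm o}>L^2$, then $\log p\ge H/s\ge L$ eventually, which gives Case II. If $s/L$ is bounded away from zero, (14) also gives Case II.

*Construction.* Let $\varrho=L^2$, and let $K\ge1$ be an integer with $\varrho^{K-1}\le M$. Take $K=1$ if $s=1$. An epoch consists of $s$ phases, and phase $g$ has $K_g$ blocks of length $n$. Here $K_1=K_s=K$, and $K_g=1$ otherwise. Block $k$ of phase $g$ has gain $\lambda_{g,k}$, where

$$
\lambda_{1,k}=\varrho^{1-k},\qquad\lambda_{s,k}=\varrho^{k-K},\qquad\lambda_{g,1}=1\quad(1<g<s).
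$$

Given numbers $u_g\le n/2$, take $\delta_g$ and $\mathbf w_{g,j}$ from Lemma B.5 with parameters $(K_g,q,n,u_g)$. During block $k$ of phase $g$, the $j$th regressor of $\mathcal G_g$ runs through the entries of $\lambda_{g,k}\delta_g\mathbf w_{g,j}$. This design lies in $\mathcal X_{\rm o}$.

Choose independent uniform indices $i_g\in\{1,\dots,K_g\}$. Give the nonzero entry of $\mathbf a$ in $\mathcal G_g$ the value $1/\lambda_{g,i_g}\in[1,M]$. Let $t$ be the first slot of block $i_1$ of phase $1$, and let $T$ be the last slot of block $i_s$ of phase $s$. Then $I_{\mathbf a}(t,T)\ge\sum_gu_g$.

Let $\tilde{\mathbf y}$ be Gaussian noise plus $\delta_g\mathbf w_{g,j_g}$ in block $i_g$ of each phase $g$. Its law $Q$ is a product of the laws in Lemma B.5. Up to time $T$, the conditional means of $\mathbf y$ and $\tilde{\mathbf y}$ differ only in blocks $k>i_1$ of phase $1$ and blocks $k<i_s$ of phase $s$. The squared distance between these means is zero if $K=1$, and is always at most

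$$
2(u_1+u_s)/(\varrho^2-1).\tag{26}
$$

If this distance tends to zero, so does the total variation distance between the conditional Gaussian laws of the first $T$ coordinates. A maximal coupling then gives $\beta=o(1)$ in Lemma B.4.

*Case I.* Take $n=\lceil L^5\rceil$ and, for $s\ge2$,

$$
K=\min\{1+\lfloor\log M/\log\varrho\rfloor,\ \lfloor\gamma^{1-\kappa}\rfloor\}.
$$

If the first term attains the minimum, then $\Lambda\le K\log\varrho+L/2\le KL$. Thus, for $s\ge2$ and large $\gamma$,

$$
\log K\ge\min\{\log\Lambda,(1-\kappa)L\}-\log L.
$$

Since $N_0\le sKn$, we also have $\ell\ge L-\log K-O(\log L)\ge\kappa L-O(\log L)$. Set

$$
u_1=(1-\kappa)\big(\log(Kq)+\ell\big),\qquad u_g=(1-\kappa)\log(K_gq)\quad(g\ge2).
$$

Then $\sum_gu_g=O(L^2)$. Hence $u_g\le n/2$, and both (26) and $\sum_gu_g^2/n$ tend to zero. By (23),

$$
\mathsf D(Q)\le(1-\kappa^2)\ell+s/\kappa+o(1).
$$

As $s=o(L)$, it follows that $\ell-\mathsf D(Q)\to\infty$. Finally, by (25),

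$$
\sum_gu_g=(1-\kappa)(s\log q+2\log K+\ell)\ge(1-2\kappa-o(1))\Delta_{\rm o}.
$$

*Case II.* Here $\Delta_{\rm o}\sim H\sim s\log q$. Take $K=1$, $n=\lceil H^2/s\rceil$ and $u_g=(1-\kappa)\log q$ for all $g$. Then $2u_g/n\le2/H\le1$. Also $N_0\le H^2+s=o(\gamma)$, so $\ell\to\infty$. By (23) and (25),

$$
\mathsf D(Q)\le2+\kappa^{-1}sq^{-\kappa^3}=2+o(1),
$$

and $\sum_gu_g=(1-\kappa+o(1))\Delta_{\rm o}$.

In both cases, Lemma B.4 gives $\mathcal D_{\rm o}\ge(1-2\kappa-o(1))\Delta_{\rm o}$. Since $\kappa$ is arbitrary, the lemma follows. ∎

### C. Proof of Lemma B.2

If $s=1$, apply Lemma B.1. If $\log s>\kappa\Lambda/2$, then $(s-1)\Lambda=o(\Delta_{\rm f})$ by (22). Thus $\Delta_{\rm f}\sim\Delta_{\rm o}$, and Lemma B.1 applies again. We may therefore assume $s\ge2$ and $\log s\le\kappa\Lambda/2$. Note that $M<\infty$, because $\Delta_{\rm f}$ is finite. Set

$$
\ell_0=\min\{4\kappa L,\ \log(\sqrt\gamma/\Delta_{\rm f})\},\qquad N_0=\lfloor\gamma e^{-\ell_0}\rfloor,\qquad n=\lfloor N_0/(3s)\rfloor.
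$$

Then

$$
\ell\ge\ell_0\to\infty,\qquad\Delta_{\rm f}^2/N_0\to0,\qquad n\sim N_0/(3s),\qquad\gamma/n=O(s\gamma^{4\kappa}).\tag{27}
$$

Let $c_2,\dots,c_s$ be independent $\mathcal N(m_0,v_0)$ variables, where $m_0=(1-\kappa/2)M$ and $v_0=M^2/(sL)$. Let $c_1=M$. Write $[c]$ for the projection of a number $c$ onto $[(1-\kappa)M,M]$. The nonzero entry of $\mathbf a$ in $\mathcal G_g$ is $[c_g]$.

An epoch has three stages, each of length at most $N_0/3$, followed by zero regressors. We take $T=N_0$ and build $\tilde{\mathbf y}$ from the same noise as $\mathbf y$.

*Stage 1: the time of the change.* If $\ell_0<4\kappa L$, omit this stage and put $t=1$. In that case $\Delta_{\rm f}>\gamma^{1/2-4\kappa}$, so $L=o(\Delta_{\rm f})$.

Otherwise use $K=\lfloor N_0/(3b)\rfloor$ blocks of length $b=\lceil L^3\rceil$, and put $u_0=(1+\kappa)\log K$. Let $\delta_0$ and $\mathbf w$ come from Lemma B.5 with parameters $(K,1,b,u_0)$. In each block, every regressor in $\mathcal G_1$ runs through $\delta_0\mathbf w/M$. The design switches to zero for the rest of the stage after the first block whose observations satisfy

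$$
b^{-1/2}\mathbf w^T\mathbf y_{\rm block}\ge\sqrt{(2+\kappa)\log K}.\tag{28}
$$

Let $t$ be the first slot of a uniformly chosen block $i$. Let $\tilde{\mathbf y}$ have signal $\delta_0\mathbf w$ in block $i$ and no signal in the other blocks.

The probability that (28) holds before block $i$ is at most $K^{-\kappa/2}$. If it has not held, the statistic of block $i$ is $\mathcal N(\sqrt{(2+2\kappa)\log K},1)$. Thus, with probability $1-o(1)$, the switch occurs exactly after block $i$. On this event $\mathbf y=\tilde{\mathbf y}$ throughout the stage, and the information is $u_0\ge(1-5\kappa)L$. By (23), the divergence of this part of $\tilde{\mathbf y}$ is at most $3\kappa L+O(1)=\frac34\ell_0+O(1)$.

*Stage 2: the values of the coefficients.* Put $u=(1-5\kappa)\Lambda$, $\delta^2=2u/n$ and $v_k=v_0(1+\delta^2)^{-k}$. By (27), $(s-1)n\delta^4=O(\Delta_{\rm f}^2/N_0)\to0$. Using $e^{2\Lambda}=M^2\gamma$, $L\le2\Lambda$ and $s^2\le e^{\kappa\Lambda}$, we also obtain

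$$
\frac{\delta^2}{v_n}\le\frac{2\Lambda sL}{nM^2}e^{2u}=2\Lambda sL\,\frac\gamma n\,e^{-10\kappa\Lambda}=O(\Lambda^2e^{-\kappa\Lambda})\to0.\tag{29}
$$

Each group $g=2,\dots,s$ receives $n$ slots, which we index by $k=1,\dots,n$. The design computes

$$
\hat c_0=m_0,\qquad\hat c_k=\hat c_{k-1}+\frac{\delta\sqrt{v_{k-1}}}{1+\delta^2}\,y_k.\tag{30}
$$

In slot $k$, it sets all regressors in $\mathcal G_g$ to $\delta/\sqrt{v_{k-1}}$, and all regressors in $\mathcal G_1$ to $-\delta[\hat c_{k-1}]/(M\sqrt{v_{k-1}})$. By (29) these values lie in $[-1,1]$. Whatever the positions $j_1$ and $j_g$,

$$
\mathbf a^T\mathbf x_k=\delta\,([c_g]-[\hat c_{k-1}])/\sqrt{v_{k-1}}.
$$

Define $\tilde{\mathbf y}$ by the same recursion without the projections. That is, $\tilde y_k=\delta E_k+\epsilon_k$, where $E_k=(c_g-\tilde c_{k-1})/\sqrt{v_{k-1}}$ and $\tilde c_k$ is computed from $\tilde{\mathbf y}$ by (30).

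By Gaussian conditioning and induction, $c_g$ given $\tilde y_1,\dots,\tilde y_k$ is $\mathcal N(\tilde c_k,v_k)$. Hence the $\tilde y_k$ are i.i.d. $\mathcal N(0,1+\delta^2)$. The divergence of each is at most its Rényi divergence of order two, which is $-\frac12\log(1-\delta^4)\le\delta^4$. The whole stage therefore has divergence at most $(s-1)n\delta^4=o(1)$.

The sequence $\tilde c_0,\dots,\tilde c_n,c_g$ is a martingale with terminal variance $v_0$. By Doob's inequality and a union bound, all $s-1$ such sequences stay in $[(1-\kappa)M,M]$ with probability at least $1-4/(\kappa^2L)$. On this event no projection is active, so $\mathbf y=\tilde{\mathbf y}$ throughout the stage.

The $E_k$ are jointly Gaussian, with mean zero, unit variance and correlations $(1+\delta^2)^{-|k-l|/2}$. Thus $\frac{\delta^2}2\sum_kE_k^2$ has mean $u$, and its variance is

$$
\frac{\delta^4}2\sum_{k,l}(1+\delta^2)^{-|k-l|}\le\frac{n\delta^4}2\Big(1+\frac2{\delta^2}\Big)\le3u.
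$$

The groups are independent. By Chebyshev's inequality, the information in this stage is at least $(1-6\kappa)(s-1)\Lambda$ with probability $1-o(1)$.

*Stage 3: the support.* If $sq^{-\kappa^3}>1$, omit this stage. In that case $H=O(s\log(2s))=o(\Delta_{\rm f})$ by (25) and (22).

Otherwise, take $\delta_1$ and $\mathbf w_j$ from Lemma B.5 with parameters $(1,q,n,(1-\kappa)\log q)$. By (25) and (27), $\delta_1\to0$. Each group $g$ receives $n$ slots, in which its $j$th regressor runs through $\delta_1\mathbf w_j/M$. Here we put $\tilde{\mathbf y}=\mathbf y$. The information is at least $(1-\kappa)^3s\log q$. Given $c_2,\dots,c_s$, inequality (23) with $\lambda=[c_g]/M$ bounds the divergence of this stage by

$$
2s(\log q)^2/n+\kappa^{-1}sq^{-\kappa^3}=O(1),\tag{31}
$$

uniformly in $c_2,\dots,c_s$.

*Combining the stages.* The first part of $\tilde{\mathbf y}$ is independent of the other two. The second part is independent of the positions $j_g$. Given the second part, the third is therefore a mixture of laws satisfying (31), and by convexity it satisfies the same bound. The three bounds add up to

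$$
\mathsf D(Q)\le\tfrac34\ell_0+O(1),
$$

so $\ell-\mathsf D(Q)\to\infty$. With probability $1-o(1)$, we have $\mathbf y=\tilde{\mathbf y}$ and $I_{\mathbf a}(t,N_0)\ge(1-6\kappa-o(1))\Delta_{\rm f}$. Apply Lemma B.4 and let $\kappa\to0$. ∎

### D. Proof of Lemma B.3

Let $\tau$ be the smaller of $N$ and the first $n$ with $\max_{m\le n}\sum_{k=m}^n(y_k^2-1)\ge4\sqrt N$. Kolmogorov's inequality gives

$$
P_\infty(\tau<N)\le P_\infty\Big(\max_{n\le N}\Big|\sum_{k=1}^n(\epsilon_k^2-1)\Big|\ge2\sqrt N\Big)\le\frac12,
$$

so $\mathbb E_\infty[\tau]\ge\gamma$. In the notation of (20), for $t\le n<\tau$,

$$
4\sqrt N>2I_n+2X_n+\sum_{k=t}^n(\epsilon_k^2-1)\ge I_n-4W_{-1/2}-\max_{t\le j\le N}\Big|\sum_{k=t}^j(\epsilon_k^2-1)\Big|.
$$

By Doob's $L^2$ inequality, the last maximum has conditional mean at most $2\sqrt{2N}\le3\sqrt N$. Hence $\mathrm{WID}(\tau;\mathbf a)\le7\sqrt N+4$. ∎

## Appendix C: Proof of Proposition III.4

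### A. False Alarm

Under $P_\infty$, the variable $e^{\xi_n-d}$ has conditional mean one. For $d=0$, let $R_0=0$ and $R_n=(1+R_{n-1})e^{\xi_n}$. Then $R_n\ge e^{U_n}$ for $n\ge1$, and $R_n-n$ is a martingale. If $\tau_h'$ is almost surely finite, optional stopping and Fatou's lemma give $\mathbb E_\infty[\tau_h']\ge\mathbb E_\infty[R_{\tau_h'}]\ge e^h$. Otherwise $\mathbb E_\infty[\tau_h']=\infty$.

For the Bayesian choice,

$$
Y_n=\sum_{m\ge1}P(t=m)\exp\sum_{k=m}^n(\xi_k-d)
$$

is a nonnegative $P_\infty$-martingale with mean at most one. On $\{\tau_h'=n\}$, some $m\le n$ has $\sum_{k=m}^n\xi_k\ge h$. Hence $Y_n\ge(1-\pi_0)\rho(1-\rho)^ne^h=P(t>n)/\alpha$. Optional stopping gives

$$
\mathrm{PFA}(\tau'_h)=\sum_nP_\infty(\tau_h'=n)P(t>n)\le\alpha.
$$

### B. Detection Delay

The first inequality in (18) follows by conditioning on $t$ and the pre-change data. For the second, fix $t$ and work under $P_t^{\mathbf a}(\cdot\mid\mathcal F_{t-1})$. Let $\nu'$ be the exponent conjugate to $\nu$. We use the standard facts, valid for $\nu\ge2$ (see [24]), that $\|\nabla\Phi(\mathbf z)\|_{\nu'}=\|\mathbf z\|_\nu$ and

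$$
\Phi(\mathbf z+\mathbf v)\le\Phi(\mathbf z)+\nabla\Phi(\mathbf z)^T\mathbf v+\tfrac{\nu-1}2\|\mathbf v\|_\nu^2.
$$

Since $\|\mathbf x_k\|_\nu^2\le e$, we have $|\hat y_k|\le2B$.

Put $\Psi(\mathbf z)=\Phi(\mathbf z)-\mathbf a^T\mathbf z+\frac12\|\mathbf a\|_{\nu'}^2$. As $\|\mathbf a\|_{\nu'}\le B$, we have $0\le\Psi(\mathbf z_k)\le2B^2$. Moreover, $\Psi$ increases along rays outside the ball $\|\mathbf z\|_\nu\le B$, so $\Pi$ does not increase it. With $r_k=\hat y_k-\mathbf a^T\mathbf x_k$, we obtain for $k\ge t$

$$
\mathbb E[\Psi(\mathbf z_{k+1})-\Psi(\mathbf z_k)\mid\mathcal F_{k-1}]\le\frac\zeta{e\nu}\Big(-r_k^2+\frac\zeta2(1+r_k^2)\Big)\le\frac\zeta{2e\nu}(\zeta-r_k^2).
$$

Let $\sigma$ be the first $n\ge t$ with $\sum_{k=t}^n\xi_k\ge h$, so that $\tau_h'\le\sigma$. For $j\ge t$, put $T_j=\sigma\wedge j-t+1$. Summing the preceding inequality gives

$$
\frac12\,\mathbb E\sum_{k=t}^{\sigma\wedge j}r_k^2\le\frac{2e\nu B^2}\zeta+\frac\zeta2\,\mathbb E[T_j].\tag{32}
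$$

Given $\mathcal F_{k-1}$, the increment $\xi_k$ is Gaussian with mean $d+\frac12(\mathbf a^T\mathbf x_k)^2-\frac12r_k^2$ and standard deviation $|\hat y_k|$. A Gaussian variable $\xi$ with mean $m$ and standard deviation $v$ satisfies $\mathbb E(\xi-c)^+\le(m^++v)P(\xi\ge c)$ for every $c>0$. The expected overshoot at $\sigma$ is therefore at most $d+B^2/2+2B\le d+1+3B^2/2$. Combining this with (4) and (32),

$$
\Big(\mu+d-\frac\zeta2\Big)\mathbb E[T_j]\le h+C+d+1+\frac32B^2+\frac{2e\nu B^2}\zeta.
$$

The last two terms sum to at most $9\nu B^2/\zeta$. Letting $j\to\infty$ proves (18). ∎
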